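# The integrality gap of the maximum benefit Chinese postman problem on highly connected graphs with profitable edges

Claude

*Autonomous unpublished manuscript*

**Abstract** The branch-and-cut algorithm of Corberán, Plana, Rodríguez-Chía and Sanchis for the Maximum Benefit Chinese Postman Problem (MBCPP) relies on connectivity, parity, K-C and p-connectivity inequalities. We analyze the resulting bound on λ-edge-connected graphs in which the first traversal of every edge has nonnegative net benefit. For λ ≥ 4, its worst-case ratio to the optimum is $1+\Theta(\log\lambda/\lambda^2)$. The upper estimate needs only the parity inequalities and comes with a polynomial-time algorithm. The lower estimate holds with all four families and, unless P = NP, for every upper bound computable in polynomial time. The ratio is unbounded if λ = 3 or if the sign condition is dropped.

**Keywords** Maximum benefit Chinese postman problem · Integrality gap · Edge connectivity · Eulerian subgraphs · Hardness of approximation

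**Mathematics Subject Classification** 90C57 · 90C27 · 68W25

## 1 Introduction

This paper studies how closely a relaxation can approach the optimum of the undirected Maximum Benefit Chinese Postman Problem (MBCPP). An instance consists of a connected graph $G=(V,E)$, a depot $1\in V$, and a net benefit for each successive traversal of each edge. One looks for a closed walk through the depot with the largest total net benefit. By [5, Theorem 1], it is enough to allow two traversals of each edge $e$, with net benefits $b_e^{odd}$ and $b_e^{even}$. We call an instance *profitable* if $b_e^{odd}\ge 0$ for all $e$. This holds whenever the first service of every street pays for itself. No condition is placed on $b_e^{even}$, so deadheading may be arbitrarily expensive.

The problem is due to Malandraki and Daskin [15], and Pearn and Wang [17] gave a heuristic for the undirected case. Corberán, Plana, Rodríguez-Chía and Sanchis [5] studied its polytope. They built a branch-and-cut algorithm on four families of inequalities, called connectivity, parity, K-C and p-connectivity inequalities. The root gaps they report are very small, and tend to be smallest on the denser graphs. A related formulation was later studied for the Rural Postman Problem [6]. We know of no worst-case analysis of the relaxation in [5].

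The special case in which each gross benefit is collected only once is the Prize-Collecting Rural Postman Problem (PCRPP) [1, 2]. Li et al. [14] recently obtained an approximation ratio below 1.6 for it. Their objective is length plus uncollected profit, and ratios for that objective do not carry over to net benefit.

The closest earlier tool is Jaeger's proof [12] that 4-edge-connected graphs have spanning Eulerian subgraphs. It uses one spanning tree for connectivity and another to correct parities. On profitable instances with λ-edge-connected graphs, this argument gives a ratio of $1+O(1/\lambda)$. For some other problems that order is best possible, for example for the smallest λ-edge-connected spanning subgraph [11]. For the MBCPP it is not.

Our contributions concern profitable instances on λ-edge-connected graphs, with λ ≥ 4.

* The relaxation with all four families can exceed the optimum by a factor $1+\Omega(\log\lambda/\lambda^2)$ (Theorem 4).
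* Unless P = NP, so can every upper bound computable in polynomial time (Theorem 5).
* A polynomial-time algorithm finds a tour within a factor $1+O(\log\lambda/\lambda^2)$, and never worse than 2, of the bound given by the parity inequalities alone (Theorem 10).

On these instances, therefore, no tractable strengthening of the relaxation in [5] can reduce its worst-case relative error by more than an absolute constant factor, unless P = NP. We have not tried to optimize the constants.

Section 2 recalls the formulation and the inequalities. Section 3 proves the lower bounds and shows that neither hypothesis can be removed. Section 4 presents the algorithm, and Sect. 5 contains some final remarks.

## 2 Problem formulation

The graph $G$ has no loops but may have parallel edges. As in [5], $(S:S')$ is the set of edges between $S$ and $S'$, $\delta(S)=(S:V\setminus S)$, $E(S)$ is the set of edges inside $S$, and $x(F)=\sum_{e\in F}x_e$. An edge set is *even* if every vertex has even degree in it. The symbol $\triangle$ denotes symmetric difference, and logarithms are in base 2.

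Let $x_e=1$ if $e$ is traversed and $y_e=1$ if it is traversed twice. A *tour* is a binary vector $(x,y)$ such that $x-y$ is the incidence vector of an even set, and the traversed edges together with the depot form a connected graph. With $s_e=b_e^{odd}$ and $d_e=b_e^{odd}+b_e^{even}$, its benefit is

$$\sum_{e\in E}\big(b_e^{odd}x_e+b_e^{even}y_e\big)=\sum_{e\in E}\big(s_e(x_e-y_e)+d_ey_e\big).$$

The following inequalities are valid for all tours [5]. The trivial, parity and connectivity inequalities are

$$0\le y_e\le x_e\le 1,\qquad e\in E, \tag{1}$$

$$(x-y)(\delta(S)\setminus F)\ge (x-y)(F)-|F|+1,\qquad S\subset V,\ F\subseteq\delta(S),\ |F|\text{ odd}, \tag{2}$$

$$(x+y)(\delta(S))\ge 2x_f,\qquad S\subseteq V\setminus\{1\},\ f\in E(S). \tag{3}$$

For a partition $S_0,\dots,S_p$ of $V$ with $1\in S_h$, and edges $e_i\in E(S_i)$ for $i\ne h$, the p-connectivity inequality is

$$(x+y)(\delta(S_0))+2\sum_{1\le i<j\le p}x(S_i:S_j)\ge 2\sum_{i\ne h}x_{e_i}. \tag{4}$$

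For a partition $M_0,\dots,M_K$ of $V$ with $K\ge3$, and $F\subseteq(M_0:M_K)$ with $|F|$ even, the K-C inequality is

$$
\begin{aligned}
&(K-2)\Big[(x-y)\big((M_0:M_K)\setminus F\big)+|F|-(x-y)(F)\Big]\\
&\quad+\sum_{\substack{i<j\\(i,j)\ne(0,K)}}\Big((j-i)\,x(M_i:M_j)+(2-j+i)\,y(M_i:M_j)\Big)\ \ge\ 2\sum_{i=1}^{K-1}t_i .
\end{aligned}\tag{5}
$$

Here $t_i=x_{e_i}$ for a chosen edge $e_i\in E(M_i)$ if $1\notin M_i$. If $1\in M_i$ for some $0<i<K$, then $t_i=1$ and $|F|\ge2$ is required.

Let $P_0(G)$ be the polytope defined by (1)–(2), and $P(G)$ the one defined by (1)–(5). Write $z_0$, $z_P$ and $z^*$ for the maximum benefit over $P_0(G)$, over $P(G)$ and over all tours. Then $z^*\le z_P\le z_0$. We define

$$\gamma(\lambda)=\sup\ z_P/z^*,$$

where the supremum is over profitable instances on λ-edge-connected graphs with $z^*>0$.

We use two classical facts [3, 8]. First, the convex hull $\mathcal C(G)$ of the incidence vectors of even sets consists of the vectors $\xi\in[0,1]^E$ that satisfy (2) with $\xi$ in place of $x-y$. Second, an even set of maximum weight can be found in polynomial time, for weights of any sign. They have the following direct consequence, where $d_e^+=\max\{d_e,0\}$.

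**Theorem 1** *The bound $z_0$ is the maximum of $s(H)+d^+(E\setminus H)$ over all even sets $H$. A maximizer can be found in polynomial time.*

*Proof* A point $(x,y)$ lies in $P_0(G)$ exactly when $\xi=x-y\in\mathcal C(G)$ and $0\le y\le 1-\xi$. For fixed $\xi$, the best $y$ gives the value $\sum_e\big(s_e\xi_e+d_e^+(1-\xi_e)\big)$. This affine function of $\xi$ attains its maximum at an even set. □

## 3 Lower bounds

In this section we give a test for membership in $P(G)$. We then construct highly connected graphs in which joining two parts of a tour is expensive.

### 3.1 Fractional solutions

**Theorem 2** *Let $\xi\in\mathcal C(G)$ and $\kappa=\min\{\xi(\delta(S)):\emptyset\ne S\subsetneq V\}$. Then $(\xi,0)\in P(G)$ if either*

(a) *$\kappa\ge4$, or*

(b) *$\kappa\ge3/2$ and $\xi_e\le1/2$ for all $e$.*

*Proof* Inequalities (1) and (2) hold because $\xi\in\mathcal C(G)$. In both cases $\kappa\ge2\xi_e$ for all $e$, which gives (3). When $y=0$, the left-hand side of (4) equals $\sum_{i=1}^p\xi(\delta(S_i))\ge p\kappa$. The sum on the right has $p$ terms, so (4) holds.

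Let $\beta$ be the expression in square brackets in (5), and $\sigma$ the sum that follows it. In case (a) we have $\beta\ge0$ and

$$\sigma\ge\tfrac12\sum_{i=1}^{K-1}\xi(\delta(M_i))\ge2(K-1),$$

so (5) holds.

In case (b), put $a=\xi(M_0:M_K)$. Since $1-\xi_e\ge\xi_e$, we have $\beta\ge a$. Adding the $K$ cuts $\delta(M_0\cup\dots\cup M_{h-1})$, for $h=1,\dots,K$, gives $\sigma\ge K(\kappa-a)$. Adding the cuts of the $K$ sets $M_0\cup M_K,M_1,\dots,M_{K-1}$ gives $\sigma\ge K\kappa/2$. Combining these two bounds with weights $(K-2)/K$ and $2/K$, we obtain $\sigma\ge(K-2)(\kappa-a)+\kappa$. Hence

$$(K-2)\beta+\sigma\ge(K-1)\kappa\ge\tfrac32(K-1)\ge K.$$

At most one $t_i$ equals 1 and the others are at most $1/2$. So the right-hand side of (5) is at most $K$. □

### 3.2 The instances

Fix $\lambda\ge8$, and put $g=\lfloor\log\lambda\rfloor$ and $q=g/4$.

We first build a graph $Q$ of girth greater than $g$, by the usual greedy method for large girth (compare [10]). Take two disjoint paths $u_0u_1\dots u_{2\lambda}$ and $v_1\dots v_{2\lambda}$. We add a matching of λ *cross edges* $u_iv_j$ with $i\ge1$, beginning with $u_1v_1$. While there are fewer than λ cross edges, pick an unmatched $u_i$ with $i\ge1$. Its degree is at most 2 and all degrees are at most 3. Thus at most $2^g-1<\lambda$ vertices lie within distance $g-1$ of $u_i$. More than λ vertices $v_j$ are unmatched, so we can join $u_i$ to one at distance at least $g$.

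Since the cross edges form a matching and $u_0u_1$ is a bridge,

$$\text{every cycle of }Q\text{ has at least }2q\text{ path edges, none of which is }u_0u_1. \tag{6}$$

A *link* is obtained from $Q$ by replacing each path edge with a *bundle* of $2\lambda$ parallel edges. The net benefits are as follows.

| Edges | $b^{odd}$ | $b^{even}$ |
|---|---|---|
| bundle $u_0u_1$ | $q$ | $-q$ |
| other bundles | $1$ | $-1$ |
| cross edges | $0$ | $-2q$ |

The sum of $b^{odd}$ over a link is $W_\lambda=2\lambda(q+4\lambda-2)\le9\lambda^2$.

Let $G_0=(V_0,E_0)$ be a connected simple graph with at least two vertices. The instance $I_\lambda(G_0)$ replaces each edge of $G_0$ with its own link, identifying $u_0$ and $v_1$ with the two endpoints. The depot is any vertex of $V_0$. This instance is profitable. Deleting all cross edges leaves one component for each vertex of $G_0$, which we call its *cluster*. Let $\tau(G_0)$ be the minimum length of a closed walk that visits all vertices of $G_0$.

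**Theorem 3** *For $\lambda\ge8$, the graph of $I_\lambda(G_0)$ is λ-edge-connected, and $z^*=|E_0|W_\lambda-q\,\tau(G_0)$.*

*Proof* A cut that splits a cluster contains a whole bundle. Any other cut contains the λ cross edges of some link. This proves the first claim.

Define the *loss* of a tour as $|E_0|W_\lambda$ minus its benefit. A bundle edge $e$ contributes $s_e$ to the loss unless it is traversed exactly once. A cross edge contributes $2q$ if it is traversed twice. There are no other contributions. Call a bundle *odd* if its total number of traversals is odd. Bundles have even size, so an odd bundle has an edge that contributes to the loss.

Fix a tour. For $f\in E_0$, put $m_f=0$ if no cross edge of link $f$ is traversed. Otherwise let $m_f\in\{1,2\}$ have the same parity as the total number of traversals of those cross edges. We claim that the loss in link $f$ is at least $qm_f$.

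The cut of $\{u_1,\dots,u_{2\lambda}\}$ shows that the bundle $u_0u_1$ is odd exactly when $m_f=1$. This settles the case $m_f=1$. Now let $m_f=2$. We may assume that no cross edge of the link is traversed twice. The traversed cross edges and the odd bundles then define a nonempty edge set of $Q$. It has degree 0 at $u_0$ and even degree at every vertex other than $v_1$, hence also at $v_1$. So it contains a cycle, and (6) proves the claim.

Let $U\subseteq V_0$ be the set of vertices whose clusters are visited. Taking $m_f$ copies of each $f$ gives a connected multigraph on $U$ with even degrees. Each unvisited cluster loses at least $2q$, and this loss occurs in links with $m_f=0$. The total loss is therefore at least

$$q\Big(\sum_{f\in E_0} m_f+2|V_0\setminus U|\Big)\ge q\,\tau(G_0).$$

The last inequality holds because the vertices outside $U$ can be attached one at a time by doubled edges.

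Conversely, take a shortest spanning closed walk of $G_0$, with multiplicities $m_f\in\{0,1,2\}$. In link $f$, traverse $u_1v_1$ exactly $m_f$ times and every bundle edge once, omitting one edge of the bundle $u_0u_1$ if $m_f=1$. The result is a tour with loss $q\,\tau(G_0)$. □

### 3.3 Integrality gap and hardness

**Theorem 4** *For $\lambda\ge2^{32}$,*

$$\gamma(\lambda)\ge1+\frac{\lfloor\log\lambda\rfloor-32}{18\lambda^2}.$$

*Consequently there is an absolute constant $c>0$ such that $\gamma(\lambda)\ge1+c\log\lambda/\lambda^2$ for all $\lambda\ge4$.*

*Proof* Let $G_0$ be a single edge, so that the instance is a single link. Theorem 3 gives $z^*=W_\lambda-g/2$.

Regard $Q$ as a subgraph of the link by choosing one edge from each bundle. The set $H$ of all bundle edges is even. Let $Y$ be a uniformly random even set of $Q$. It contains each edge that lies on a cycle of $Q$ with probability $1/2$, and it contains no bridge. Choose $H\triangle Y$ with probability $8/\lambda$, and $H$ otherwise. Let $\xi\in\mathcal C(G)$ be the expected incidence vector.

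Every cross edge lies on a cycle of $Q$, so it has $\xi_e=4/\lambda$. The cut between the two clusters thus has value 4. Any other cut contains a bundle and has value at least $2\lambda-1$. By Theorem 2(a), $(\xi,0)\in P(G)$. Its benefit is at least

$$W_\lambda-(4\lambda-2)\frac4\lambda>W_\lambda-16 .$$

Since $0<z^*\le9\lambda^2$, the first bound follows. It implies the second for $\lambda\ge2^{64}$. For the finitely many smaller values, use $\gamma(\lambda)\ge\gamma(2^{64})>1$. □

The next theorem applies to any relaxation, in any variables, that can be solved in polynomial time. We use the gap reduction of Karpinski and Schmied [13, Theorem 4 and its proof]. It provides a constant $\varepsilon_0\in(0,1)$ for which the following task is NP-hard: given a connected cubic graph $G_0$ and a number $t$, distinguish $\tau(G_0)\le t$ from $\tau(G_0)\ge(1+\varepsilon_0)t$.

**Theorem 5** *There is an absolute constant $c'>0$ with the following property. For each fixed $\lambda\ge4$, on profitable instances with λ-edge-connected graphs, it is NP-hard to compute a number $\bar z$ such that*

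$$z^*\le\bar z\le\big(1+c'\log\lambda/\lambda^2\big)z^*.$$

*It is also NP-hard to find a tour whose benefit is within this factor of $z^*$.*

*Proof* It suffices to treat $\lambda\ge8$, since the instances for $\lambda=8$ also serve for smaller λ. Let $G_0$ be cubic with $n$ vertices. As $n\le\tau(G_0)\le2n$, we may assume $n\le t\le2n$. Construct $I_\lambda(G_0)$ and put $A=|E_0|W_\lambda-qt$. Then $0<A\le14n\lambda^2$.

If $\tau(G_0)\le t$, Theorem 3 gives $z^*\ge A$. If $\tau(G_0)\ge(1+\varepsilon_0)t$, it gives

$$z^*\le A-q\varepsilon_0n\le(1-\varepsilon)A,\qquad\text{where }\varepsilon=\frac{\varepsilon_0\,g}{56\lambda^2}.$$

A number $\bar z\in[z^*,(1+\varepsilon)z^*]$ is at least $A$ in the first case and less than $A$ in the second. A tour with benefit at least $z^*/(1+\varepsilon)$ yields such a number when its benefit is multiplied by $1+\varepsilon$. □

**Note 1** Theorems 4 and 5 also hold for the PCRPP on simple graphs. Our instances already belong to the PCRPP, with cost $-b_e^{even}\ge0$ and prize $b_e^{odd}-b_e^{even}\ge0$.

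To remove parallel edges, replace each vertex $v$ with a clique of odd order $n_v\ge\max\{\deg v,\lambda+1\}$. Give the clique edges net benefits $(0,0)$, and attach the old edges at distinct clique vertices. The graph remains λ-edge-connected.

The value $z^*$ does not change. Contracting the cliques maps tours to tours of the same benefit. Conversely, in each visited clique, pair up the ends of the old edges that are traversed once. Traverse this matching once and all other clique edges twice.

In the proof of Theorem 4, extend each even set by all clique edges except such a matching. The extended set is even, and it has at least $n_v-2\ge4$ edges in any cut that splits the clique of $v$. So Theorem 2(a) still applies.

### 3.4 The two hypotheses

The facet results of [5] assume that $G$ is 3-edge-connected. This is not enough to bound the gap.

**Theorem 6** *For infinitely many $n$, there are instances on $n$ vertices with $z^*>0$ and $z_P/z^*=\Omega(n^{0.05})$ of each of the following kinds:*

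(a) *profitable instances on 3-connected cubic graphs;*

(b) *instances on the complete graph, with some $b_e^{odd}$ negative.*

*Proof* Bondy and Simonovits [4] constructed infinitely many 3-connected cubic graphs whose longest cycle has length $O(n^{\log 8/\log 9})$, and $\log8/\log9<0.95$. Give each of the $m=3n/2$ edges the net benefits $(1,-m)$. A tour of positive benefit repeats no edge, so it is a cycle. Hence $0<z^*=O(n^{0.95})$.

The vector $\xi\equiv1/2$ is the average of all even sets, and it satisfies Theorem 2(b). Thus $z_P\ge3n/4$, which proves (a).

For (b), add all missing edges with net benefits $(-m,0)$. No tour of positive benefit uses them. The vector $\xi$, extended by zeros, still satisfies Theorem 2(b). □

## 4 An algorithm that matches the lower bounds

The solution given by Theorem 1 has the right parities but may be disconnected. We repair it by changing the parity of the edges in a cheap even set.

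Two ideas keep the cost low. The first is to use cycles that merge one pair of components for every $O(\log\lambda)$ edges of an auxiliary graph. The second is to reuse edges that are no longer needed for merging as free shortcuts. This prevents the costs of successive rounds from adding up to a factor that depends on $|V|$.

### 4.1 Cycles of large rank

In this subsection graphs may have loops. A matroid with rank function $r$ and closure $\mathrm{cl}$ is *$k$-sparse* if $|A|\le k\,r(A)$ for every subset $A$ of its ground set. This holds if the ground set is a union of $k$ independent sets. For $k\ge1$, put $D=\lceil\log(k+1)\rceil$.

A graph with $n$ vertices and minimum degree 3 has a cycle of length $O(\log n)$, a fact that underlies the Erdős–Pósa theorem [9]. We need a version that compares length with rank and does not involve $n$.

**Theorem 7** *Let $\Gamma$ be a nonempty graph with $|E(\Gamma)|\ge2|V(\Gamma)|$, and let a $k$-sparse matroid on $E(\Gamma)$ be given by a rank oracle. Then a cycle $C$ with $|C|\le5D\,r(C)$ can be found in polynomial time.*

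*Proof* Deleting a vertex of degree at most 2 preserves the inequality between edges and vertices. A single remaining vertex would have at least two loops. So we may assume that the minimum degree is at least 3. Every nonempty edge set has positive rank, so we may also assume that the girth exceeds $2D$.

We construct vertices $v_t$, trees $T_t$ and paths $P_t$ for $t=0,1,\dots$, starting from any vertex $v_0$. Let $T_t$ be the union of the paths of length $D$ that start at $v_t$ and, if $t>0$, do not begin with the last edge of $P_{t-1}$. By the assumptions on degree and girth, $T_t$ is a tree with at least $2^D\ge k$ edges.

For $0\le h\le t$, let $A_{h,t}$ be the edge set of $P_h\cup\dots\cup P_{t-1}$, with $A_{t,t}=\emptyset$. Take the least $h$ such that $E(T_t)\not\subseteq\mathrm{cl}(A_{h,t})$. It exists because $\mathrm{cl}(\emptyset)=\emptyset$. Choose an edge of $T_t$ outside this closure. Let $P_t$ be a path of length $D$ in $T_t$ that starts at $v_t$ and contains the chosen edge, and let $v_{t+1}$ be its other end. The closures shrink as $h$ grows. Hence, for every $h\le t$,

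$$E(T_t)\subseteq\mathrm{cl}(A_{h,t})\qquad\text{or}\qquad r(A_{h,t+1})>r(A_{h,t}). \tag{7}$$

Stop at the first $j$ for which $T_j-v_j$ meets $U=T_0\cup\dots\cup T_{j-1}$. Each $T_t$ with $0<t<j$ meets the earlier trees only in $v_t$. Thus $j\le|V(\Gamma)|$, the trees $T_0,\dots,T_{j-1}$ are edge-disjoint, $U$ is a tree, and $v_j$ is a leaf of $U$.

Take a shortest path in $T_j$ from $v_j$ to $V(U)\setminus\{v_j\}$, and let $u$ be its end. It has no edge or inner vertex in $U$, so it closes a cycle $C$ with the path of $U$ from $u$ to $v_j$. Let $i<j$ be the largest index with $u\in V(T_i)$, and put $\ell=j-1-i$. Then $C$ consists of a path in $T_i$, the paths $P_{i+1},\dots,P_{j-1}$, and a path in $T_j$ starting at $v_j$. Therefore $|C|\le(\ell+3)D$.

Apply (7) with $h=i+1$ to the $\ell$ indices $t=i+1,\dots,j-1$. The second alternative occurs at most $r(C)$ times. Each occurrence of the first places a tree with at least $k$ edges inside $\mathrm{cl}(C)$. These trees are edge-disjoint and $|\mathrm{cl}(C)|\le k\,r(C)$, so the first alternative also occurs at most $r(C)$ times. Hence $|C|\le(2r(C)+3)D\le5D\,r(C)$. □

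Let $\mu(\Gamma)$ denote the cyclomatic number of $\Gamma$, that is, the number of edges outside a maximal forest.

**Theorem 8** *Let the edges of a nonempty graph $\Gamma$ be partitioned into a forest $L$ and the ground set $X$ of a $k$-sparse matroid given by a rank oracle. If $\mu(\Gamma)\ge|V(\Gamma)|/16$, then one can find in polynomial time an even set $Y$ with $r(Y\cap X)\ge1$ and*

$$|Y\cap L|\le480D\,r(Y\cap X).$$

*Proof* Extend $L$ to a maximal forest. All edges outside this forest belong to $X$. By averaging, some tree $T$ of the forest, with $n'$ vertices, spans $\mu'\ge n'/16$ of these outside edges. If $\mu'=1$, the fundamental cycle of that edge has at most 16 edges and can serve as $Y$.

Otherwise put $h=\lfloor\mu'/2\rfloor\ge\mu'/3$. Take a closed walk that traverses each edge of $T$ twice. Cut it into $h$ consecutive walks of length at most $\lceil2n'/h\rceil\le96$. Assign each vertex of $T$ to one walk containing it, and identify vertices assigned to the same walk. The $\mu'$ outside edges now form a graph with at most $\mu'/2$ vertices. Let $C$ be the cycle that Theorem 7 finds in this graph.

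At each of the $|C|$ vertices of $C$, two edge ends meet. Their original vertices are joined in $T$ by a path of length at most 96. Let $Y$ be the symmetric difference of $C$ and all these paths. Then $Y$ is even in $\Gamma$, it contains $C$, and

$$|Y\cap L|\le96|C|\le480D\,r(C)\le480D\,r(Y\cap X). \qquad\square$$

### 4.2 The reconnection procedure

For $k\ge1$, define

$$\eta_k=\frac1{k+1}\,\min\left\{1,\ \frac{2^{14}\lceil\log(k+1)\rceil}{k}\right\}.$$

**Theorem 9** *Let $G$ contain $k+1$ edge-disjoint spanning trees, where $k\ge1$. Let $J\subseteq E$, and let $w\ge0$ be rational edge weights that vanish on $J$. Then one can find in polynomial time an even set $Z$ such that $(V,E\setminus(J\triangle Z))$ is connected and $w(Z)\le\eta_k\,w(E)$.*

*Proof* Compute edge-disjoint spanning trees $B_0,\dots,B_k$ [7], numbered so that $w(B_0)\le w(E)/(k+1)$.

The first term of the minimum comes from Jaeger's argument [12]. Let $Z$ be the symmetric difference of the fundamental cycles, with respect to $B_0$, of the edges in $B_1\cap J$. Then $B_1$ avoids $J\triangle Z$, and $w(Z)\le w(B_0)$. It remains to obtain $w(Z)\le2^{14}D\,w(B_0)/k$, and for this we may assume $k\ge16$.

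*Invariants.* We maintain an even set $Z$, a forest $F$, and sets $B_i'\subseteq B_i$ for $i=1,\dots,k$. With $X=B_1'\cup\dots\cup B_k'$, they satisfy:

(i) $F\cup B_i'$ is a spanning tree for each $i$, and $F\cap X=F\cap B_0=\emptyset$;

(ii) $X\subseteq J\setminus Z$;

(iii) $F\cap(J\triangle Z)=\emptyset$.

Initially $Z=\emptyset$, and $F$ is a maximal forest in $(B_1\cup\dots\cup B_k)\setminus J$. Each $B_i'\subseteq B_i\setminus F$ is chosen to complete $F$ to a spanning tree. The maximality of $F$ gives $B_i'\subseteq J$.

Call $A\subseteq X$ independent if $F\cup A$ is a forest. This defines a matroid on $X$ of rank $|X|/k$, in which $B_1',\dots,B_k'$ are bases. It is therefore $k$-sparse. The procedure ends when $X=\emptyset$. At that point $F$ is a spanning tree, and (iii) gives the required connectivity.

*Steps.* A step takes an even set $Z'$ that is disjoint from $F$ and has $\rho=r(Z'\cap X)\ge1$. It adds a maximal independent subset of $Z'\cap X$ to $F$, and replaces $Z$ with $Z\triangle Z'$. It then shrinks each $B_i'$ to a set that is disjoint from the new $F$ and completes it to a spanning tree.

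Invariant (i) is clearly preserved. The new $F$ spans every edge of $Z'\cap X$, so all these edges leave $X$, and (ii) is preserved. The edges added to $F$ now lie in $J\cap Z$, and $Z'$ avoids the old $F$, so (iii) is preserved. The size of $X$ falls by $k\rho$.

An edge that leaves $X$ during a step without entering $F$ is said to be *released*. Released edges have weight zero, and they never enter $F$ or return to $X$.

*Phases.* The steps are grouped into phases $j=0,1,\dots$. Let $X_j$ be the set $X$ at the start of phase $j$, and let $N_j=|X_j|$. The phase lasts while $|X|>N_j/2$. For indices beyond the last phase, put $X_j=\emptyset$.

Phase $j$ uses a tree $\mathcal S_j$ of $G$ that contains all endpoints of the edges in $X_j$. This tree consists of edges of $B_0$ and edges released before the phase. We take $\mathcal S_0=\dots=\mathcal S_3=B_0$ and define the later trees below.

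Call the endpoints of the edges in $X_j$ *terminals*. Repeatedly delete nonterminal leaves from $\mathcal S_j$, and then suppress the nonterminal vertices of degree 2. The edges of the resulting tree $\bar{\mathcal S}_j$ are called *segments*. Each segment has the weight of the path it represents. There are at most $2N_j$ terminals, and all other vertices have degree at least 3. So $\bar{\mathcal S}_j$ has at most $4N_j$ vertices.

For $\theta\ge0$, let $\Gamma_j(\theta)$ be the graph on $V(\bar{\mathcal S}_j)$ formed by $X_j$ and the segments of weight at most $\theta$. Its cyclomatic number is $N_j$ for large $\theta$. Let $\theta_j$ be the least $\theta\ge0$ with $\mu(\Gamma_j(\theta))\ge3N_j/4$.

At any moment of the phase, delete the edges of $X_j\setminus X$ from $\Gamma_j(\theta_j)$. Fewer than $N_j/2$ edges are deleted, so the cyclomatic number remains above $N_j/4$. Theorem 8 therefore applies, with the segments as $L$ and the current matroid on $X$. Expand the segments of the resulting set $Y$ into paths. This gives an even set $Z'$ of $G$, disjoint from $F$, with $Z'\cap X=Y\cap X$ and

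$$w(Z')\le480D\,\theta_j\,r(Z'\cap X).$$

We use $Z'$ for the next step. The values of $\rho$ in one phase add up to at most $N_j/k$. Hence the final set $Z$ satisfies

$$w(Z)\le\frac{480D}{k}\sum_j\theta_jN_j. \tag{8}$$

*The later trees.* For each phase $j$, let $R_j$ be the set of released edges in $X_j\setminus X_{j+4}$. We have $|X_{j+4}|\le N_j/16$, and at most $N_j/k\le N_j/16$ edges of $X_j$ ever enter $F$. Thus $|R_j|\ge7N_j/8$.

Apply Kruskal's minimum spanning tree algorithm to $\bar{\mathcal S}_j+R_j$, and expand the segments of the resulting tree. This defines $\mathcal S_{j+4}$. It has the required properties, because $X_{j+4}\subseteq X_j$ and all of $R_j$ is released before phase $j+4$. If there is no phase $j+4$, the tree is used only in the analysis. We claim that

$$w(\mathcal S_{j+4})\le w(\mathcal S_j)-\theta_jN_j/8. \tag{9}$$

The graph $\bar{\mathcal S}_j+R_j$ has total weight at most $w(\mathcal S_j)$, so (9) is clear if $\theta_j=0$. Suppose $\theta_j>0$. Kruskal's algorithm rejects exactly $|R_j|$ edges. The number of rejected edges lighter than $\theta_j$ is the cyclomatic number of the subgraph formed by all edges lighter than $\theta_j$. That subgraph lies in $\Gamma_j(\theta)$ for some $\theta<\theta_j$, so this number is less than $3N_j/4$. Hence at least $N_j/8$ rejected edges have weight at least $\theta_j$, and (9) follows.

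Summing (9) over all phases gives

$$\sum_j\theta_jN_j\le8\sum_{j=0}^{3}w(\mathcal S_j)=32\,w(B_0).$$

By (8), $w(Z)\le15360\,D\,w(B_0)/k\le2^{14}D\,w(B_0)/k$. Every step enlarges $F$, so there are fewer than $|V|$ steps, and the procedure runs in polynomial time. □

### 4.3 The bound for the MBCPP

**Theorem 10** *Let $\lambda\ge4$ and $k=\lfloor\lambda/2\rfloor-1$. For every profitable instance on a λ-edge-connected graph, a tour with benefit at least $(1-\eta_k)z_0$ can be found in polynomial time. In particular, $\gamma(\lambda)\le2$ and*

$$\gamma(\lambda)=1+\Theta\!\left(\frac{\log\lambda}{\lambda^2}\right).$$

*Proof* By the theorem of Nash-Williams [16] and Tutte [18], a λ-edge-connected graph has $\lfloor\lambda/2\rfloor=k+1$ edge-disjoint spanning trees.

With each even set $H$ associate the following vector. It traverses the edges of $H$ once, the edges outside $H$ with $d_e\ge0$ twice, and no other edge. Its benefit is $s(H)+d^+(E\setminus H)$. Since the instance is profitable, every edge makes a nonnegative contribution to this sum.

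Take $H$ from Theorem 1. Let $w_e$ be the contribution of edge $e$, and let $J$ be the set of untraversed edges. Then $w(E)=z_0$, and $w$ vanishes on $J$. Obtain $Z$ from Theorem 9, and consider the vector associated with the even set $H\triangle Z$.

An edge outside $J\cup Z$ is traversed as before. An edge in $J\cap Z$ belongs to $H\triangle Z$ and is traversed once. So every edge outside $J\triangle Z$ is traversed, and the vector is a tour. Edges outside $Z$ keep their contributions, and edges in $Z$ contribute at least zero. The benefit is therefore at least $w(E)-w(Z)\ge(1-\eta_k)z_0$.

Finally, $\eta_k\le1/2$ and $\eta_k=O(\log\lambda/\lambda^2)$. Since $z_P\le z_0$, we get $\gamma(\lambda)\le1/(1-\eta_k)\le1+2\eta_k$. Theorem 4 gives the matching lower bound. □

**Note 2** Suppose only that the edges with $b_e^{odd}\ge0$ form a λ-edge-connected spanning subgraph $(V,E^+)$. Applying Theorem 9 to this subgraph, the same proof gives the additive bound

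$$z_0-z^*\le\eta_k\sum_{e\in E^+}\max\{s_e,d_e\}.$$

**Note 3** Taking $d_e<0$ for all $e$ gives a statement about graphs alone. Let $\lambda\ge4$ and let the edge weights be nonnegative. Then every λ-edge-connected graph has a connected spanning Eulerian subgraph whose weight is at least $1-\eta_k$ times the maximum weight of an even set.

## 5 Conclusions

We have determined the order of the worst-case error of the relaxation in [5] for profitable instances on λ-edge-connected graphs. The relative error is unbounded for $\lambda=3$, and it is $\Theta(\log\lambda/\lambda^2)$ for $\lambda\ge4$. In the latter range the parity inequalities alone achieve this order. The connectivity, K-C and p-connectivity inequalities do not improve the order, and neither does any bound computable in polynomial time unless P = NP.

These are worst-case statements, and the constants in the upper and lower bounds are far apart. They do not predict the gaps on the test instances of [5], where first traversals may have negative net benefit. Two questions remain open: the exact value of $\gamma(4)$, which lies in $(1,2]$, and the correct growth rate of the gap on 3-edge-connected graphs.
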